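\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\newcommand{\Fopt}{\mathrm{F}_{\mathrm{opt}}}
\newcommand{\Xopt}{X_{\mathrm{opt}}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tW}{\tilde W}

\title{Spectral Clustering via the Power Method -- A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering runs $k$-means on the leading eigenvectors of a similarity
matrix, and these are often approximated by the power method. A theorem of
Boutsidis, Gittens and Kambadur says that, after logarithmically many
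iterations, a $\gamma$-approximate $k$-means algorithm finds a clustering whose
cost on the exact eigenvectors is at most $(1+4\varepsilon)\gamma$ times the
optimum, plus $4\varepsilon^2$. We give a short proof based on a change of
basis, Markov's inequality and the triangle inequality. It quotes no result
from random matrix theory or perturbation theory, and it closes a gap in the
last step of the original argument. With the original number of iterations, we
obtain the stated inequality for every $\gamma$ up to the number of points $n$.
Some such condition is necessary, since the statement is false when $\gamma$ is
a large constant times $n$.
\end{abstract}

\section{Introduction}

Picture two concentric rings of points in the plane. The $k$-means objective
cuts them with a straight line and so cannot tell them apart. Spectral
clustering~\cite{NJW} first moves the points to new coordinates, read off from
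the leading eigenvectors of a similarity matrix, and runs $k$-means there.
Exact eigenvectors are expensive, and a few rounds of the power method are a
common substitute. Boutsidis, Gittens and Kambadur~\cite[Theorem~6]{BGK} bounded
the effect of this substitution on the $k$-means cost.

The simplest argument for their theorem that we know of is the one
in~\cite{BGK}, together with the lemma it takes from Boutsidis and
Magdon-Ismail~\cite[Lemma~7]{BM}. That lemma bounds the spectral norm of a
difference of projections. Its proof uses a QR factorization, a theorem on
distances between subspaces~\cite[Theorem~2.6.1]{GVL}, and tail bounds for the
largest~\cite{DS} and the smallest~\cite{SST} singular value of a Gaussian
matrix. A rank argument then passes to the Frobenius norm, and a chain of
thirteen matrix relations passes to the clustering cost. Kolev and
Mehlhorn~\cite[Theorem~5]{KM} build on these two papers to treat a
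degree-normalized embedding, and Macgregor~\cite{Mac} analyzes a different
algorithm with fewer vectors. Finer bounds on the angles between the exact and
the computed subspace appear in~\cite{Sai,WT}.

\paragraph{Contributions.}
We give a proof that stays in the Frobenius norm and imports none of these
results. Markov's inequality and two one-dimensional integrals replace the two
random matrix theorems (Lemma~\ref{lem:power}). The QR factorization and the
rank argument are not needed, and the matrix chain becomes a triangle
inequality. This already improves the bound that the original argument
establishes. That argument stops short of the inequality it announces. We reach
the announced inequality with a few more lines, using the fact that distinct
clusterings cannot be very close (Theorem~\ref{thm:main}). This last step needs
a condition on the approximation ratio, missing from~\cite{BGK}, which is
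necessary up to a constant factor (Proposition~\ref{prop:example}).

Several of the ideas are borrowed. Reading the $k$-means cost as a distance
between subspaces goes back at least to Bach and Jordan~\cite{BJ}, and
Meil\u{a}~\cite{Mei} compares this distance with combinatorial distances between
clusterings. The change of basis and the conditioning in
Section~\ref{sec:conclude} follow Halko, Martinsson and
Tropp~\cite[Sections~9--10]{HMT}. Testing an inverse matrix on an auxiliary
random vector, as in Lemma~\ref{lem:gauss}, is a device of Sankar, Spielman and
Teng~\cite{SST}, used for the Frobenius norm in~\cite[Section~3]{APSSS}.

\section{Background}

\subsection{Spectral clustering}

Given points $x_1,\dots,x_n$ in Euclidean space and a scale $\sigma>0$, put
$W_{ij}=e^{-\|x_i-x_j\|^2/\sigma}$ for $i\ne j$ and $W_{ii}=0$. Let $D$ be the
diagonal matrix of row sums of $W$, and let $\tW=D^{-1/2}WD^{-1/2}$. Our
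guarantees use only the symmetry of $\tW$. Fix $k<n$, order the singular values
decreasingly, and assume
\[
\gamma_k:=\sigma_k(\tW)/\sigma_{k+1}(\tW)>1 .
\]
The exact algorithm clusters the rows of $Y\in\R^{n\times k}$, whose columns are
orthonormal eigenvectors for the $k$ eigenvalues of $\tW$ of largest absolute
value.\footnote{The gap, the proof and the experiments in~\cite{BGK} use this
ordering. For the algebraically largest eigenvalues, apply everything below to
the positive semidefinite matrix $I+\tW$.} The approximate algorithm clusters
the rows of the following matrix $\tY$.
\begin{itemize}
\item \textbf{Power method.} Draw a Gaussian matrix $S\in\R^{n\times k}$ and
form $B=\tW^{2p+1}S$, where $p\ge0$ is an integer. The columns of $\tY$ are an
orthonormal basis of the range of $B$, such as its left singular vectors.
\end{itemize}
Here and below, ``Gaussian'' means having independent $N(0,1)$ entries.

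\subsection{Connection to $k$-means}

A partition of $\{1,\dots,n\}$ into $k$ nonempty clusters of sizes
$s_1,\dots,s_k$ has an \emph{indicator matrix} $X\in\R^{n\times k}$, with
$X_{ij}=1/\sqrt{s_j}$ if $i$ lies in cluster $j$ and $X_{ij}=0$ otherwise. The
columns of $X$ are orthonormal.

\begin{definition}
The \emph{$k$-means cost} of $X$ on the rows of a matrix $M$ is
$\FN{M-XX^TM}^2$. A \emph{$\gamma$-approximation algorithm} ($\gamma\ge1$) with
failure probability $\delta_\gamma$ returns, on each input $M$ and with
probability at least $1-\delta_\gamma$, an indicator matrix whose cost is at most
$\gamma$ times the least possible.
\end{definition}

Fix an optimal indicator matrix $\Xopt$ for $Y$, and call its cost $\Fopt$. For
$U,V\in\R^{n\times k}$ with orthonormal columns, define
\[
\dist(U,V):=\FN{(I-UU^T)V}=\tfrac1{\sqrt2}\FN{UU^T-VV^T}.
\]
The two expressions agree because both have square $k-\FN{U^TV}^2$. By the
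second, $\dist$ depends only on the two ranges, is symmetric, and obeys the
triangle inequality. By the first, the costs of $X$ on $Y$ and on $\tY$ are
$\dist(X,Y)^2$ and $\dist(X,\tY)^2$.

\section{Main result}

All that we need from the power method is contained in one lemma.

\begin{lemma}[Proved in Section~\ref{sec:lemma}]\label{lem:power}
Let $\eta,\delta>0$ satisfy $\gamma_k^{2p+1}\ge 2\sqrt{nk}/(\eta\delta)$, and
put $b=\sqrt{\Fopt}$. With probability at least $1-2.3\delta$,
\[
\dist(Y,\tY)\le\eta
\qquad\text{and}\qquad
\dist(\Xopt,\tY)^2\le b^2+\frac{2b\eta}{\sqrt n}+\eta^2 .
\]
\end{lemma}

The second bound gains a factor $\sqrt n$ in the middle term over the triangle
inequality, because a random error is nearly orthogonal to any one fixed
direction.

\begin{theorem}[Proved in Section~\ref{sec:theorem}]\label{thm:main}
Let $\varepsilon,\delta>0$, and compute $\tY$ with
\begin{equation}\label{eq:p}
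p\ \ge\ \frac{\ln\big(4n\varepsilon^{-1}\delta^{-1}\sqrt k\big)}{2\ln\gamma_k}.
\end{equation}
Let $\tX$ be the output on $\tY$ of a $\gamma$-approximation algorithm with
failure probability $\delta_\gamma$. With probability at least
$1-2.3\delta-\delta_\gamma$,
\begin{equation}\label{eq:root}
\FN{Y-\tX\tX^TY}\le\sqrt\gamma\,\big(\sqrt{\Fopt}+\varepsilon/\sqrt n\,\big),
\end{equation}
and, if $\gamma\le n$,
\begin{equation}\label{eq:main}
\FN{Y-\tX\tX^TY}^2\le(1+4\varepsilon)\,\gamma\,\Fopt+4\varepsilon^2 .
\end{equation}
For $\gamma>n$, inequality~\eqref{eq:main} holds with the same probability once
$n$ is replaced by $\sqrt{n\gamma}$ in~\eqref{eq:p}.
\end{theorem}

\subsection{Discussion}

\subsubsection{Comparison with the original statement}

Theorem~6 of~\cite{BGK} asserts~\eqref{eq:main} under~\eqref{eq:p}, with the
slightly smaller probability $1-e^{-2n}-2.35\delta-\delta_\gamma$ and no
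condition on $\gamma$. Its proof arrives at~\eqref{eq:root} with $2\varepsilon$
in place of $\varepsilon/\sqrt n$. It then squares and uses
$\sqrt{\Fopt}\le\Fopt$, which fails for $0<\Fopt<1$. It also drops a factor
$\gamma$ from the term $4\gamma\varepsilon^2$.

Thus~\eqref{eq:root} strengthens what that argument proves, for every $\gamma$.
For~\eqref{eq:root} alone, the first bound of Lemma~\ref{lem:power} and the
triangle inequality suffice. The second bound and Lemma~\ref{lem:sep} below
serve to close the gap.

\subsubsection{Dependence on $\gamma$}

The condition $\gamma\le n$ is mild, since the ratios of interest are constants
or grow slowly with $k$. It cannot be removed.

\begin{proposition}[Proved in Section~\ref{sec:example}]\label{prop:example}
Let $n\ge16$ be a power of $4$, and let $k=2$, $\varepsilon=\sqrt2/4$,
$\delta=1/4$ and $\gamma\ge2^{18}n$. There are $n$ points, an integer $p$
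satisfying~\eqref{eq:p}, and a $\gamma$-approximation algorithm with
$\delta_\gamma=0$ for which~\eqref{eq:main} fails with probability at least
$2/3$.
\end{proposition}

For these parameters the original statement allows a failure probability of
only $e^{-2n}+2.35/4<0.6$. So the range $\gamma\le n$ is optimal up to a constant
factor, which we have not tried to determine.

\subsubsection{Connection to the normalized Laplacian}

Let $\tilde L=I-\tW$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. If the
$k+1$ eigenvalues of $\tW$ of largest absolute value are nonnegative, then
$\sigma_i(\tW)=1-\lambda_{n-i+1}$ for $i\le k+1$. In that case
$\gamma_k=(1-\lambda_{n-k+1})/(1-\lambda_{n-k})$, which is the Laplacian form of
the gap in~\cite{BGK}.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:power}}\label{sec:lemma}

\subsubsection{Preliminaries}

We write $\langle M,N\rangle=\operatorname{tr}(M^TN)$, and $\|\cdot\|$ for the
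Euclidean or spectral norm. Put $\phi(x)=\min\{1,x\}$. Let $g\sim N(0,1)$, with
density $f\le0.4$. The two integrals we need are
\begin{align}
\Ex\,\phi(g^2)&=1-\int_{-1}^1(1-x^2)f(x)\,dx=1-2f(1)>\tfrac12,\label{eq:int1}\\
\Ex\,\phi(c^2/g^2)&\le0.4\int_{\R}\phi(c^2/x^2)\,dx=1.6\,c
\qquad(c\ge0).\label{eq:int2}
\end{align}

\subsubsection{An intermediate lemma}

\begin{lemma}\label{lem:gauss}
If $G\in\R^{k\times k}$ is Gaussian and $t>0$, then
$\Ex\,\phi(t^2\FN{G^{-1}}^2)\le3.2\,t\sqrt k$.
\end{lemma}

\begin{proof}
Take an independent Gaussian vector $v\in\R^k$. We show that
\[
\tfrac12\,\Ex\,\phi(t^2\FN{G^{-1}}^2)
\ \le\ \Ex\,\phi(t^2\|G^{-1}v\|^2)
\ \le\ 1.6\,t\sqrt k .
\]
For the left inequality, fix $G$. By the SVD,
$\|G^{-1}v\|^2=\FN{G^{-1}}^2\sum_iw_ig_i^2$, where $g_i\sim N(0,1)$ and the
weights $w_i\ge0$ sum to $1$. For $x\ge0$ we have
$\phi(x)\sum_iw_i\phi(g_i^2)\le\phi(x\sum_iw_ig_i^2)$, since the left side is at
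most $1$ and at most $x\sum_iw_ig_i^2$. Take $x=t^2\FN{G^{-1}}^2$ and
apply~\eqref{eq:int1}.

For the right inequality, fix $v$. By rotation invariance we may take
$v=\|v\|e_1$. Let $\nu$ be a unit vector orthogonal to rows $2,\dots,k$ of $G$,
chosen independently of the first row. Then $G\nu=ge_1$ with $g\sim N(0,1)$, so
$\|G^{-1}e_1\|=1/|g|$. Apply~\eqref{eq:int2} with $c=t\|v\|$, and use
$\Ex\|v\|\le\sqrt k$.
\end{proof}

\subsubsection{Concluding the proof of Lemma~\ref{lem:power}}\label{sec:conclude}

Put $q=2p+1$, and write $\tW=Y\Lambda Y^T+Y_\perp\Lambda_\perp Y_\perp^T$ with
$(Y\ Y_\perp)$ orthogonal and $\Lambda,\Lambda_\perp$ diagonal. The matrices
$G=Y^TS$ and $H=Y_\perp^TS$ are independent and Gaussian, and $G$ is almost
surely invertible. Set
\[
A=Y_\perp\Lambda_\perp^q,\qquad C=G^{-1}\Lambda^{-q},\qquad E=AHC .
\]
Then $B=Y\Lambda^qG+AH$, so $BC=Y+E$. As $Y^TE=0$, the columns of
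$(Y+E)(I+E^TE)^{-1/2}$ are an orthonormal basis of the range of $B$. The second
factor has norm at most $1$, so for every $U\in\R^{n\times k}$ with orthonormal
columns,
\[
\dist(U,\tY)\le\FN{(I-UU^T)(Y+E)} .
\]
Write $(I-\Xopt\Xopt^T)Y=bR$, where $R$ is nonrandom and $\FN R=1$. The choices
$U=Y$ and $U=\Xopt$ give
\[
\dist(Y,\tY)\le\FN E,\qquad
\dist(\Xopt,\tY)^2\le b^2+2b\langle R,E\rangle+\FN E^2 .
\]
Both claims therefore hold whenever $\xi:=\FN E^2+n\langle R,E\rangle^2$ is at
most $\eta^2$. Averaging over $H$, and then using the hypothesis on $p$,
\begin{align*}
\Ex[\xi\mid G]&=\FN A^2\FN C^2+n\FN{A^TRC^T}^2\le2n\|A\|^2\FN C^2\\
&\le2n\gamma_k^{-2q}\FN{G^{-1}}^2\le\eta^2\cdot\frac{\delta^2}{2k}\FN{G^{-1}}^2 .
\end{align*}
By Markov's inequality given $G$, followed by Lemma~\ref{lem:gauss},
\[
\Pr(\xi>\eta^2)\le\Ex\,\phi\Big(\frac{\delta^2}{2k}\FN{G^{-1}}^2\Big)
\le\frac{3.2\,\delta}{\sqrt2}<2.3\,\delta .
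\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:theorem}

We first note that distinct clusterings are separated.

\begin{lemma}\label{lem:sep}
Indicator matrices $X,X'$ of different partitions satisfy
$\dist(X,X')\ge\sqrt{2/n}$.
\end{lemma}

\begin{proof}
Both partitions have $k$ clusters, so neither refines the other. Hence some
$i,j$ share a cluster of $X$ but lie in different clusters of $X'$, of sizes $s$
and $s'$ with $s+s'\le n$. The unit vector $w=(e_i-e_j)/\sqrt2$ has $w^TX=0$, so
$\dist(X,X')^2\ge\|w^TX'\|^2=\frac12(\frac1s+\frac1{s'})\ge\frac2n$.
\end{proof}

Take $\eta=\varepsilon/(2\sqrt n)$, or $\eta=\varepsilon/(2\sqrt\gamma)$ for the
last sentence of the theorem. In either case the assumption on $p$ says that
$\gamma_k^{2p}\ge2\sqrt{nk}/(\eta\delta)$. So, with probability at least
$1-2.3\delta-\delta_\gamma$, the bounds of Lemma~\ref{lem:power} hold and the
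$k$-means algorithm succeeds. We work on this event, and write
\[
a=\dist(\tX,Y),\qquad b=\dist(\Xopt,Y),\qquad c=\dist(\Xopt,\tY).
\]
Lemma~\ref{lem:power} gives $c\le b+\eta$, so
\begin{equation}\label{eq:tri}
a\le\dist(\tX,\tY)+\dist(\tY,Y)\le\sqrt\gamma\,c+\eta\le\sqrt\gamma\,(b+2\eta).
\end{equation}
This proves~\eqref{eq:root}.

In both cases where~\eqref{eq:main} is claimed, $2\eta\sqrt n\le\varepsilon$ and
$2\eta\sqrt\gamma\le\varepsilon$. Put $u=\sqrt\gamma\,b$. We know
from~\eqref{eq:tri} that $a\le u+\varepsilon$, and we must show
$a^2\le(1+4\varepsilon)u^2+4\varepsilon^2$. This is clear if $a\le u$. It is also
clear if $\varepsilon\ge1$, because $a^2\le2u^2+2\varepsilon^2$. So let $a>u$ and
$\varepsilon<1$.

Since $a>b$, the partitions of $\tX$ and $\Xopt$ differ, and Lemma~\ref{lem:sep}
gives $\sqrt{2/n}\le a+b\le a+u$. Hence
\[
\frac{a+u}{\sqrt n}\le\frac{(a+u)^2}{\sqrt2}\le\tfrac34(2u+\varepsilon)^2
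\le4u^2+3\varepsilon^2,
\]
where the last two expressions differ by $(u-\frac32\varepsilon)^2$.
By~\eqref{eq:tri}, $a^2\le a\sqrt\gamma\,c+a\eta\le\frac12(a^2+\gamma c^2)+a\eta$.
Rearranging and inserting the second bound of Lemma~\ref{lem:power},
\[
a^2\le\gamma c^2+2a\eta
\le u^2+\varepsilon\,\frac{a+u}{\sqrt n}+\frac{\varepsilon^2}4
\le(1+4\varepsilon)u^2+3\varepsilon^3+\frac{\varepsilon^2}4 .
\]
As $\varepsilon<1$, this proves~\eqref{eq:main}.\qed

\section{An example}\label{sec:example}

This section proves Proposition~\ref{prop:example} and plays no part in the
proof of the theorem. The idea is that $Y$ can have a clustering of cost zero
while $\tY$ has none. A large enough $\gamma$ then permits any output.

\paragraph{The data.}
Take $\sigma=1$. Place $n/4$ points at each of the sites $(r,0,0)$, $(-r,0,0)$,
$(0,r,h)$, $(0,-r,h)$, numbered $1$ to $4$, where
\[
e^{-4r^2}=1-8/n,\qquad e^{-2r^2-h^2}=1-10/n .
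\]
Then $D=(n-8)I$. The vectors that are constant on sites, with values
\[
(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,0,0),\quad(0,0,1,-1),
\]
are eigenvectors of $W$ with eigenvalues $n-8,\,2,\,1,\,1$. All other eigenvalues
are $-1$. Thus $\gamma_2=2$, and the clustering $\{1,2\},\{3,4\}$ of the sites
shows that $\Fopt=0$. The right side of~\eqref{eq:main} is therefore $1/2$,
whereas the clustering $X_0$ given by $\{1,3\},\{2,4\}$ has cost $1$ on $Y$.

\paragraph{The algorithm.}
Take $p=\log_4(64n)$, which gives equality in~\eqref{eq:p} and $2^{2p+1}=128n$.
Let the algorithm return $X_0$ if its cost on the input is within a factor
$\gamma$ of the optimum, and an optimal clustering otherwise. The cost of $X_0$
on $\tY$ is at most $\FN{\tY}^2=2$. It thus suffices to show that, with
probability at least $2/3$, every clustering costs at least $2^{-17}/n$ on $\tY$.

\paragraph{The costs.}
Apply Lemma~\ref{lem:power} with $\eta=1/\sqrt{2n}$ and with $1/32$ in place of
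$\delta$. With probability at least $1-2.3/32$ we have
$\dist(\Xopt,\tY)=\dist(Y,\tY)\le1/\sqrt{2n}$. By Lemma~\ref{lem:sep} and the
triangle inequality, every clustering other than $\Xopt$ then costs at least
$1/(2n)$ on $\tY$.

For $\Xopt$ itself, let $\tau=\|Ee_2\|$, with $E$ as in
Section~\ref{sec:conclude}. The vector $(Y+E)e_2$ lies in the range of $\tY$, has
squared length $1+\tau^2$, and is at distance $\tau$ from the range of $Y$. Hence
$\dist(\Xopt,\tY)^2\ge\tau^2/(1+\tau^2)$. Every eigenvalue after the second has
half its absolute value, so $\tau=\|HG^{-1}e_2\|/(128n)$. As in the proof of
Lemma~\ref{lem:gauss}, $\|G^{-1}e_2\|$ is distributed as $1/|g|$. So
$(128n\tau)^2$ is distributed as $\chi^2_{n-2}/g^2$, with independent numerator
and denominator. Since $\Ex[g^2/\chi^2_{n-2}]=1/(n-4)$, Markov's inequality gives
\[
(128n\tau)^2\ge(n-4)/4\ge3n/16
\]
with probability at least $3/4$. In that case $\tau^2\ge3\cdot2^{-18}/n$, and so
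$\tau^2/(1+\tau^2)\ge2^{-17}/n$. Both events occur with probability at least
$3/4-2.3/32>2/3$.\qed

\end{document}
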